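# THE DESIGN OF NEURAL NETWORKS OF FIXED DEPTH FOR POLYNOMIAL DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

We study how many tanh or Gaussian units are needed to forecast a polynomial system of $N$ differential equations over a time $T$ with uniform error $\varepsilon$. We assume that the degree and the coefficient sum of each equation are bounded independently of $N$, that the initial values lie in the unit cube, and that the solutions are holomorphic and uniformly bounded within distance $\rho$ of $[0,T]$. The magnitude of the network weights is not restricted.

For every fixed $T$, one hidden layer with $O(N^2\varepsilon^{-\gamma})$ units suffices, where $\gamma=O(e^{\pi T/2\rho})$. This growth of the exponent is optimal up to a constant factor for large $T/\rho$, provided that degree eight is admitted and the bounds on coefficients and solutions are large enough. A second hidden layer lowers the exponent to any positive number, while the size remains polynomial in $N$. For any fixed number $D$ of hidden layers, the logarithm of the size is $O(\Lambda+L^{1/D}\Lambda^{1-1/D})$, where $L=\log(1/\varepsilon)$ and $\Lambda=\log(NL)$.

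# 1. INTRODUCTION

When the differential equations of a process are known, a forecasting network can be derived from them before any training takes place. In [Cozz95], Cozzio-Büeler develops such a design method. Its central statement, Theorem (4.7) of that thesis, says that equations of polynomial form can be approximated to any accuracy by certain logistic or Gaussian networks with a fixed number of layers.

That statement has three limitations. The time step must stay below the convergence radius of the Taylor series. A polynomial preprocessing layer has to be placed in front of the standard units. Finally, no relation between size and error is given, and at order $K$ the preprocessing layer of a dense nonlinear system may contain all monomials up to a degree proportional to $K$. Later work gives error bounds, but in the general results known to us either the size is not polynomial in the dimension and the inverse error together, or the depth grows with the accuracy.

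We remove all three limitations while keeping the depth fixed. We consider systems with bounded degree and bounded coefficient sums, whose solutions start in the unit cube and remain holomorphic and bounded within distance $\rho$ of $[0,T]$. Put

$$\Gamma=e^{\pi T/(2\rho)}.\tag{1-1}$$

With unrestricted weights, and with constants that depend on these bounds but not on the dimension $N$, we prove the following.

1. One standard hidden layer reaches the error $\varepsilon$ with $O(N^2\varepsilon^{-\gamma})$ units, where $\gamma=O(\Gamma)$ (theorem (4.4)).
2. Two hidden layers need only $C_\eta N^{a_\eta}\varepsilon^{-\eta}$ units, for every $\eta>0$. This is a special case of our main result, a bound for every fixed depth (theorem (4.6)).
3. For degree at least eight, $T\ge2\rho$, and sufficiently large bounds on coefficients and solutions, the exponent for one hidden layer is at least $c\Gamma-2$, with an absolute constant $c>0$. This holds even if an arbitrary polynomial factor in $N$ is allowed (theorem (5.2)).

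The convergence radius therefore does not limit the time span that a standard network can forecast. It determines the best rate available to a single hidden layer, and a second layer overcomes this rate.

Chapter 2 defines the networks and the class of equations. Chapter 3 reviews earlier work and identifies the ideas that we borrow. Chapter 4 contains the construction, chapter 5 the lower bound, and chapter 6 our conclusions.

# 2. NETWORKS AND DIFFERENTIAL EQUATIONS

## 2.1 Basic Architectures

A network with *one hidden layer* of $n\ge1$ units is a map

$$\Phi(x)=w_0+\sum_{k=1}^n w_k\,g_k(x)\tag{2-1}$$

with real output vectors $w_k$. All its units are of one of the two types

$$g_k(x)=\tanh(z_k\cdot x-\theta_k),\qquad g_k(x)=\exp\left(-\|x-z_k\|_2^2/\sigma_k^2\right).\tag{2-2}$$

These are the traditional sigmoid network and the Radial Basis Function Network of [Cozz95], with an output bias. Our results hold for each type separately. A network with *$D$ hidden layers* is a composition of $D$ maps (2-1). Its *size* is the total number of units.

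## 2.2 The Class of Equations

We write $|x|$ for the maximum norm and $\|p\|_1$ for the sum of the absolute values of the coefficients of a polynomial $p$. Let $\varphi(t,x)$ solve

$$\varphi'=P(\varphi),\qquad \varphi(0,x)=x,\tag{2-3}$$

where $P:\mathbb R^N\to\mathbb R^N$ is a polynomial map.

Fix an integer $d\ge1$ and numbers $B,T,\rho>0$, $M\ge1$. The class $\mathcal P=\mathcal P(d,B,T,\rho,M)$ consists of all pairs $(P,X)$, in all dimensions $N$, where $X\subset[-1,1]^N$ is compact and the following conditions hold.

*Coefficient condition*: $\deg P_i\le d$ and $\|P_i\|_1\le B$ for every component $P_i$.

*Radius condition*: For every $x\in X$, the solution is holomorphic and satisfies $|\varphi(t,x)|\le M$ on

$$U=\{t\in\mathbb C:\operatorname{dist}(t,[0,T])<\rho\}.\tag{2-4}$$

The equations may be densely coupled, and $T$ may be much larger than $\rho$. Section 4.2 shows that bounded real trajectories already imply a radius condition.

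The *error* of a network $\Phi$ is $\sup_{x\in X}|\Phi(x)-\varphi(T,x)|$. The *accuracy exponent* $\gamma_D$ of the class is the infimum of all $\gamma\ge0$ with the following property: there are constants $C,a$ such that, for all $(P,X)\in\mathcal P$ and $0<\varepsilon\le e^{-3}$, some network with $D$ hidden layers and size at most $CN^a\varepsilon^{-\gamma}$ has error at most $\varepsilon$.

# 3. EARLIER APPROACHES

## 3.1 Approximation of Analytic Functions

In [Mhas96], Mhaskar approximates analytic functions with one hidden layer by imitating polynomials. In [DeRy21], De Ryck, Lanthaler and Mishra give explicit estimates for tanh networks with two hidden layers. Schwab, Westermann and Zech apply the polynomial approach to flow maps in [Schw26]. The resulting sizes are powers of $L=\log(1/\varepsilon)$ whose exponent grows linearly with $N$. For fixed $N$ and $\varepsilon\to0$ these bounds are smaller than ours, but they are not polynomial in $N$.

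## 3.2 Imitation of Integration Procedures

Grohs, Hornung, Jentzen and Zimmermann [Groh19] and Kang and Gong [Kang20] translate Euler steps into network layers. This can avoid an exponential dependence on $N$, at the price of a depth that grows with the accuracy.

The depth of an arithmetic computation can be reduced by the general method of Agrawal and Vinay [Agra08] and Tavenas [Tave15]. For an efficiently computable polynomial of degree $O(L)$, it gives two layers of products and size $(NL)^{O(\sqrt L)}$. We obtain the exponent $\sqrt{L\log(NL)}+\log(NL)$ in place of $\sqrt L\log(NL)$. For $\varepsilon=1/N$, this replaces $N^{O(\sqrt{\log N})}$ by $N^{O(1)}$.

Our correction layers use three classical ideas. These are Newton's method for differential equations (see Brent and Kung [Bren78]), the simultaneous update of an approximate inverse due to Moser, Ulm and Hald (see [Hald75]), and Schröder's iterations of high order [Schr70].

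## 3.3 Sampling and Analytic Continuation

In [Barr93], Barron uses a sampling argument of Maurey to obtain rates that do not depend on the dimension. For elliptic equations, this approach has led to sizes such as $N^{O(L)}$ [Chen25], and to larger bounds in nonlinear cases [Marw22].

Forets and Pouly bound polynomial expansions of flows inside a convergence region in [Fore17]. Zhu et al. use analytic continuation against the divergence of such expansions in [Zhu26]. The closest precedent for section 4.4 is [Wild23]. There, Wild and Alhambra use a logarithmic change of time, following Barvinok, to simulate local quantum systems at a cost polynomial in $1/\varepsilon$, with an exponent that is exponential in time. We take this continuation idea from them and combine it with Maurey's sampling.

## 3.4 Lower Bounds

In [Elda16], Eldan and Shamir separate one hidden layer from two without restricting the weights, using a measure of unbounded support. In [Safr24], Safran, Reichman and Valiant obtain a separation on a bounded domain under a restriction on the weights. We need a bound on the cube for arbitrary weights. Our proof starts from an averaged form of the rank method for partial derivatives of Nisan and Wigderson [Nisa97].

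To our knowledge, neither the bound for $D\ge2$ layers nor the optimal order of $\gamma_1$ has been obtained before.

# 4. APPROXIMATION WITH A FIXED NUMBER OF LAYERS

## 4.1 Motivation

Successive differentiation produces polynomials with very many monomials, but their coefficient sums do not depend on $N$. A small random selection of the monomials therefore approximates them well. A change of the time variable extends this construction beyond the convergence radius. Further layers can then be used to multiply the number of correct digits.

## 4.2 Size of the Taylor Coefficients

Let $A=DP$ be the Jacobian matrix. Along with $\varphi$, we consider the matrices defined by

$$Y'=A(\varphi)Y,\qquad Z'=-ZA(\varphi),\qquad Y(0)=Z(0)=I.\tag{4-1}$$

Since $(ZY)'=0$, we have $Z=Y^{-1}$. Matrices are measured by their maximal absolute row sum. The domain $U$ is convex, so $Y$ and $Z$ are holomorphic on $U$ for $x\in X$. By Gronwall's inequality, $\varphi$, $Y$ and $Z$ are all bounded there by

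$$M'=\max\{M,\exp(dBM^d(T+\rho))\}.$$

*Theorem* (4.1): Let $P$ satisfy the coefficient condition, and let $F(t,x)=\sum_j c_j(x)t^j$ be the Taylor series of an entry of $\varphi$, $Y$ or $Z$. Then $c_j$ is a polynomial with

$$\deg c_j\le1+dj,\qquad \|c_j\|_1\le(dB)^j.\tag{4-2}$$

Proof:

The operator $\mathcal L=\sum_iP_i\partial_i$ raises degrees by at most $d$ and satisfies $\|\mathcal Lp\|_1\le B\deg(p)\|p\|_1$. The $j$-th derivative of $\varphi_i$ at zero is $\mathcal L^jx_i$. The step from $j$ to $j+1$ multiplies its norm by at most $B(1+dj)\le dB(j+1)$.

For the matrices, we have $Y^{(j)}=Y_j(\varphi)Y$ and $Z^{(j)}=ZZ_j(\varphi)$, where $Y_0=Z_0=I$ and

$$Y_{j+1}=\mathcal LY_j+Y_jA,\qquad Z_{j+1}=\mathcal LZ_j-AZ_j.$$

Measure a polynomial matrix by the maximal row sum of the norms $\|\cdot\|_1$ of its entries. This norm is submultiplicative, and $A$ has norm at most $dB$. Since $Y_j$ and $Z_j$ have degree at most $dj$, each step again costs a factor of at most $dB(j+1)$. Division by $j!$ gives (4-2). ❑

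Suppose that the real trajectories stay in $[-1,1]^N$ for $0\le t\le T$. By (4-2), their Taylor series at any $t_0\in[0,T]$ is dominated by $\sum_j(dB|t-t_0|)^j$. The radius condition then holds with

$$\rho=1/(2dB),\qquad M=2.\tag{4-3}$$

In particular, take any polynomial system and any compact set of initial values whose solutions exist on $[0,T]$. After a rescaling of the variables, this pair belongs to some class $\mathcal P$. All equations of approximable form in the sense of [Cozz95] are therefore covered, on any compact interval of existence.

## 4.3 From Polynomials to Standard Networks

The next two statements are standard. We include the proofs in the form that we need.

*Theorem* (4.2): Let the components of a polynomial map involve altogether at most $m$ monomials, each of degree at most $k$. Then the map is a locally uniform limit of networks (2-1) with at most $2^km$ units of either type.

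Proof:

One unit approximates an exponential, because locally uniformly in $x$,

$$e^{a\cdot x}=\lim_{b\to\infty}\frac{e^{2b}}2\Big(1+\tanh\big(\tfrac12a\cdot x-b\big)\Big)=\lim_{\sigma\to\infty}e^{\sigma^2\|a\|_2^2/4}\,e^{-\|x-\sigma^2a/2\|_2^2/\sigma^2}.$$

A monomial $x_{i_1}\cdots x_{i_l}$ is the limit for $h\to0$ of $h^{-l}\prod_j(e^{hx_{i_j}}-1)$. This is a linear combination of $2^l$ exponentials. The units for a monomial are shared by all outputs. ❑

*Theorem* (4.3) (*Maurey's sampling*, see [Barr93]): Let $p$ be a real polynomial in $N$ variables of degree at most $k$, with $\|p\|_1\le S$. For every $\eta>0$, it is approximated within $\eta$ on $[-1,1]^N$ by a linear combination of at most $m=\lceil2S^2\eta^{-2}(kN+2)\rceil$ of its monomials.

Proof:

We may assume $p\ne0$. Introduce $k$ separate vectors of variables, and replace each monomial $x_{i_1}\cdots x_{i_l}$ by $x^{(1)}_{i_1}\cdots x^{(l)}_{i_l}$. The resulting polynomial $\hat p$ is affine in each of its $kN$ variables.

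Draw $m$ monomials independently, with probabilities proportional to the absolute values of their coefficients. Multiply each by $\|p\|_1$ and by the sign of its coefficient, and take the average. By Hoeffding's inequality, the average differs from $\hat p$ by more than $\eta$ at a given vertex of $[-1,1]^{kN}$ with probability at most $2e^{-m\eta^2/(2S^2)}$.

The sum of these probabilities over all $2^{kN}$ vertices is less than one. Hence some choice has error at most $\eta$ at every vertex. The error is affine in each variable, so the same bound holds on the whole cube. Finally, set all $x^{(j)}$ equal to $x$. ❑

## 4.4 One Hidden Layer Beyond the Convergence Radius

With $\Gamma$ from (1-1), we introduce a new time variable $z$ by

$$t=\psi(z)=\frac{2\rho}\pi\log\zeta(z),\qquad \zeta(z)=\frac{1+az}{1-bz},\qquad a=\frac1{4\Gamma-1},\quad b=\frac{4\Gamma-3}{4\Gamma-1}.\tag{4-4}$$

This substitution has three properties.

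1) *It maps the open unit disc into $U$.* The image under $\zeta$ is the open disc with diameter $[1/2,2\Gamma]$. That disc lies in the half plane $\operatorname{Re}\zeta>1/2$ and is invariant under $\zeta\mapsto\Gamma/\zeta$. If $1\le|\zeta|\le\Gamma$, then $0\le\operatorname{Re}t\le T$ and $|\operatorname{Im}t|<\rho$. If $|\zeta|<1$, then $|\log\zeta|^2\le(\log2)^2+(\pi/3)^2<(\pi/2)^2$, so $|t|<\rho$. If $|\zeta|>\Gamma$, the same estimate for $\Gamma/\zeta$ gives $|t-T|<\rho$.

2) *It maps an interval $[0,r]$ onto $[0,T]$.* We have $\psi(0)=0$, and solving $\zeta(r)=\Gamma$ gives

$$1-r=\frac{2\Gamma}{4\Gamma^2-3\Gamma+1}\ge\frac1{2\Gamma}.\tag{4-5}$$

3) *Its Taylor coefficients are real and at most $\rho$ in modulus.* The $j$-th coefficient is bounded by $2\rho(a^j+b^j)/(\pi j)$, and $a+b<1$.

*Theorem* (4.4): Let $(P,X)\in\mathcal P$, $0<\varepsilon\le1$ and $\omega_0=4\Gamma\log\big(2^d(2+dB\rho)\big)$. There is a network with one hidden layer, error at most $\varepsilon$ and size at most

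$$400\,N^2\,\varepsilon^{-2}\,(4\Gamma M/\varepsilon)^{\omega_0}.\tag{4-6}$$

Moreover, for any fixed $t\in[0,T]$, each single entry of $\varphi$, $Y$ or $Z$ is approximated within $\varepsilon$ on $X$ with at most $400N\varepsilon^{-2}(4\Gamma M'/\varepsilon)^{\omega_0}$ units.

Proof:

Let $F$ be an entry of $\varphi$, and write $F(\psi(z),x)=\sum_lb_l(x)z^l$. By property 3, the coefficient of $z^l$ in $\psi^j$ is at most $\binom{l-1}{j-1}\rho^j$ in modulus for $1\le j\le l$. It vanishes for $j>l$. Theorem (4.1) thus shows that $b_l$ is a real polynomial with

$$\deg b_l\le1+dl,\qquad\|b_l\|_1\le(1+dB\rho)^l.$$

On the other hand, property 1 and Cauchy's estimate give $|b_l(x)|\le M$ for $x\in X$.

Choose $z\in[0,r]$ with $\psi(z)=t$, and put

$$K=\lfloor2\Gamma\log(4\Gamma M/\varepsilon)\rfloor,\qquad p=\sum_{l\le K}z^lb_l.$$

By (4-5), we have on $X$

$$|F(t,x)-p(x)|\le\frac{Mr^{K+1}}{1-r}\le2\Gamma Me^{-(K+1)/(2\Gamma)}\le\frac\varepsilon2.$$

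The polynomial $p$ has degree at most $k=1+dK$ and norm at most $S=(2+dB\rho)^K$. Theorem (4.3) with $\eta=\varepsilon/4$ reduces it to at most $100kNS^2\varepsilon^{-2}$ monomials. Theorem (4.2) then gives a network with an additional error of at most $\varepsilon/4$. Since $k2^k\le4^k$, its size is at most

$$400N\varepsilon^{-2}\big(2^d(2+dB\rho)\big)^{2K}\le400N\varepsilon^{-2}(4\Gamma M/\varepsilon)^{\omega_0}.$$

Placing $N$ such networks side by side, for $t=T$, proves (4-6). For the entries of $Y$ and $Z$, the same argument applies with $M'$ in place of $M$. ❑

## 4.5 Correction by Further Layers

We now use the first layer only for a rough approximation of the whole trajectory and of the matrices (4-1). Each further layer applies a polynomial correction. The essential point is that degree $O(k)$ suffices to multiply the number of correct digits by $k$.

Let $\mathcal B$ be the complex Banach space of continuous triples $y=(u,V,W)$ on $[0,T]$, where $u$ is a vector and $V,W$ are $N\times N$ matrices. Its norm is the largest of the three supremum norms. For $x\in X$, the exact triple is $y_*=(\varphi,Y,Z)$. For a vector or matrix function $g$, define

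$$(H_yg)(t)=g(t)+V(t)\int_0^tW(s)A(u(s))g(s)\,ds.\tag{4-7}$$

Writing $\int$ for integration from $0$ to $t$, we define a Newton step $\Psi(x,y)=(u^+,V^+,W^+)$ by

$$\begin{aligned}u^+&=u+H_y\big(x+\textstyle\int P(u)-u\big),\\ V^+&=V+H_y\big(I+\textstyle\int A(u^+)V-V\big),\\ W^+&=2W-WV^+W.\end{aligned}\tag{4-8}$$

This is a continuous polynomial map of $(x,y)$, whose degree is at most a number $d_1\ge2$ depending only on $d$. It is real, in the sense that it takes real data to real data.

*Theorem* (4.5): There is a constant $G\ge1$, depending only on the class $\mathcal P$, with the following property. For every $(P,X)\in\mathcal P$ and every integer $k\ge1$, there is a real polynomial map $\Psi_k(x,y)$ of degree at most $2d_1k$ such that

$$\|\Psi_k(x,y)-y_*\|\le(16G\delta)^k\tag{4-9}$$

whenever $x\in X$, $0<\delta\le1/(32G)$ and $\|y-y_*\|\le\delta$.

Proof:

Fix $x\in X$. All derivatives of $\Psi$ are taken with respect to $y$.

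1) *The derivative vanishes at $y_*$.* Both residuals in (4-8) vanish at $y_*$, and $ZY=I$. Hence $\Psi(x,y_*)=y_*$.

Let $\mathcal Vg=\int A(\varphi)g$. The function $f=H_{y_*}g-g$ satisfies $f(0)=0$ and $f'=A(\varphi)(f+g)$. Thus $(1-\mathcal V)H_{y_*}=1$. The operator $1-\mathcal V$ is injective by Gronwall's inequality, so $H_{y_*}$ is its two-sided inverse.

We denote first variations at $y_*$ by dots. The variation of $H_y$ does not contribute, since it acts on a vanishing residual. We obtain in turn

$$\dot u^+=\dot u-H_{y_*}(1-\mathcal V)\dot u=0,\qquad \dot V^+=\dot V-H_{y_*}(1-\mathcal V)\dot V=0,$$

$$\dot W^+=2\dot W-\dot WYZ-ZY\dot W=0.$$

2) *The second derivative is bounded.* We have $|P(u)|\le B\max(1,|u|)^d$, and the row sums of $A(u)$ are at most $d$ times this bound. On the ball $\|y-y_*\|\le1$, the map $\Psi$ is therefore bounded by a constant that depends only on the class. Cauchy's estimates give a constant $G\ge1$ of the same kind with $\|D^2\Psi\|\le G$ on $\|y-y_*\|\le1/2$.

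3) *A series for the correction.* For $y$ as in the statement, put

$$a=\Psi(x,y)-y,\qquad R=D\Psi(x,y),\qquad Q(w)=\Psi(x,y+w)-\Psi(x,y)-Rw.$$

Steps 1 and 2 give $\|a\|\le2\delta$ and $\|R\|\le G\delta$. On the ball $\|w\|\le\eta:=1/(4G)$, they give $\|Q(w)\|\le\eta/8$ and $\|DQ(w)\|\le1/4$. For complex $z$ with $|z|\le1/(16G\delta)$, consider the equation

$$w=z(a+Rw)+Q(w).\tag{4-10}$$

On the ball $\|w\|\le\eta$, its right side has norm at most $\eta/2+\eta/16+\eta/8<\eta$ and Lipschitz constant at most $1/16+1/4$. It therefore has a unique solution $w(z)$ in this ball. This solution is holomorphic in the interior of the disc, being the uniform limit of the iterates that start from zero.

Uniqueness implies $w(0)=0$ and $w(1)=y_*-y$. Write $w(z)=\sum_{j\ge1}w_jz^j$. Cauchy's estimate gives $\|w_j\|\le\eta(16G\delta)^j$. Since $16G\delta\le1/2$, the map

$$\Psi_k(x,y)=y+w_1+\dots+w_k$$

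satisfies (4-9).

4) *The degree.* Put $Q_i=D^i\Psi(x,y)/i!$. Comparing coefficients in (4-10) gives $w_1=a$ and, for $j\ge2$,

$$w_j=Rw_{j-1}+\sum_{i=2}^{d_1}\ \sum_{\substack{j_1+\dots+j_i=j\\ j_1,\dots,j_i\ge1}}Q_i(w_{j_1},\dots,w_{j_i}).\tag{4-11}$$

This recursion defines real polynomial maps of $(x,y)$ and does not refer to $y_*$ or $\delta$. We claim that $\deg w_j\le d_1(2j-1)$. This holds for $j=1$. By induction, the first term in (4-11) has degree at most $d_1+d_1(2j-3)$. Each other term has degree at most $d_1+d_1(2j-i)$ with $i\ge2$. The claim follows. ❑

We can now state the main result.

*Theorem* (4.6): Fix a class $\mathcal P$ and an integer $D\ge1$. There is a constant $C=C(d,B,T,\rho,M,D)$ with the following property. Let $(P,X)\in\mathcal P$ and $0<\varepsilon\le e^{-3}$, and put $L=\log(1/\varepsilon)$ and $\Lambda=\log(NL)$. Then some network with $D$ hidden layers, of either type, has error at most $\varepsilon$ and size at most

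$$\exp\Big(C\big(\Lambda+L^{1/D}\Lambda^{1-1/D}\big)\Big).\tag{4-12}$$

In particular, $\gamma_D=0$ for every $D\ge2$.

Proof:

All constants in this proof depend only on the class and on $D$.

1) *Representation by finitely many values.* We interpolate at the $J+1$ Chebyshev extreme points of $[0,T]$, which include $T$. We use two classical facts ([Tref13], Theorems 8.2 and 15.2). The Lebesgue constant is at most $1+\frac2\pi\log(J+1)\le2J$. For a function holomorphic and bounded by $M'$ in a Bernstein ellipse of parameter $\vartheta>1$, the interpolation error is at most $4M'\vartheta^{-J}/(\vartheta-1)$.

The domain $U$ contains such an ellipse. Hence there is a constant $C_1\ge1$ for which the following holds. If $\ell\ge1$, $J\ge C_1\ell$, and all entries of $y_*$ are given at the nodes with error at most $e^{-\ell}$, then the interpolant $y$ of these data satisfies

$$\|y-y_*\|\le N(2J+1)e^{-\ell}\le3NJe^{-\ell}.\tag{4-13}$$

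2) *Choice of the accuracies.* Put

$$k=\lceil(L/\Lambda)^{1/D}\rceil,\qquad \ell_i=C_2k^i\Lambda\quad(1\le i\le D),\qquad J=\lceil C_1\ell_D\rceil.$$

For $C_2\ge4$ we have $N\le e^{\ell_1/4}$. Also $k\le\ell_1$, so $J\le2C_1\ell_1^D$. Since $\ell_1\ge C_2$, we can fix $C_2\ge4$ so large that always

$$48GNJ\le e^{\ell_1/2}.\tag{4-14}$$

Moreover, $4L\le\ell_D\le2^DC_2(L+\Lambda)$. The initial value and all nodal values together make up

$$\nu=N+(J+1)(N+2N^2)=e^{O(\Lambda)}$$

real numbers.

3) *The layers.* The map $\Pi_1$ copies $x$ and approximates all nodal values within $e^{-\ell_1}$, using the networks of theorem (4.4).

For $1\le i<D$, the map $\Pi_{i+1}$ copies $x$, interpolates the current nodal values, applies $\Psi_{2k}$, and evaluates the result at the nodes. Suppose that its input has error at most $e^{-\ell_i}$. By (4-13) and (4-14), theorem (4.5) applies with $16G\delta\le e^{-\ell_i/2}\le1/2$. The output therefore has error at most $e^{-k\ell_i}=e^{-\ell_{i+1}}$.

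Consequently, the outputs of $\Pi_D\circ\dots\circ\Pi_1$ that belong to $u(T)$ approximate $\varphi(T,x)$ on $X$ within $e^{-\ell_D}\le\varepsilon/2$.

4) *The size.* By theorems (4.4) and (4.2), $\Pi_1$ is a locally uniform limit of networks with $\nu Ne^{O(\ell_1)}=e^{O(k\Lambda)}$ units. Interpolation and evaluation are linear, so each later $\Pi_i$ is a polynomial map of degree at most $4d_1k$ in $\nu$ variables. It involves at most $(\nu+1)^{4d_1k}$ monomials. By theorem (4.2), it is a locally uniform limit of networks with at most

$$(2\nu+2)^{4d_1k}=e^{O(k\Lambda)}$$

units.

Locally uniform convergence of continuous maps is preserved under composition. We can thus replace the $D$ maps by networks, with an additional error of at most $\varepsilon/2$ on $X$. Since $k\Lambda\le\Lambda+L^{1/D}\Lambda^{1-1/D}$, this proves (4-12).

Finally, let $D\ge2$ and $\eta>0$. By Young's inequality, the exponent in (4-12) is at most $\eta L/2+a_\eta\Lambda$ for some $a_\eta$. The size is then at most $(NL)^{a_\eta}\varepsilon^{-\eta/2}\le C_\eta N^{a_\eta}\varepsilon^{-\eta}$. ❑

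## 4.6 Summary of the Design and an Example

The design proceeds as follows.

1. Differentiate (2-3) and (4-1) successively, and substitute the time variable (4-4).
2. For each interpolation node, truncate the series and sample its monomials. This determines the first layer.
3. Form the correction polynomials (4-11). They determine all further layers.
4. Replace every monomial by standard units according to theorem (4.2).

**Example: Coupled oscillators.** Consider any number of phases with

$$\theta_i'=\omega_i+\sum_jK_{ij}\sin(\theta_j-\theta_i),\qquad|\omega_i|\le1,\qquad\sum_j|K_{ij}|\le1.$$

In the variables $c_i=\cos\theta_i$ and $s_i=\sin\theta_i$, the system becomes

$$c_i'=-s_i\Omega_i,\qquad s_i'=c_i\Omega_i,\qquad\Omega_i=\omega_i+\sum_jK_{ij}(s_jc_i-c_js_i).$$

Here $d=B=3$, and all trajectories remain in the unit cube. By (4-3), we may take $\rho=1/18$ and $M=2$ for every $T$. For each fixed $T$ and $\eta>0$, two hidden layers of size $C_\eta N^{a_\eta}\varepsilon^{-\eta}$ thus forecast all $c_i$ and $s_i$ from their initial values. The bound is uniform over all initial phases and all admissible couplings.

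# 5. THE LIMITS OF ONE HIDDEN LAYER

Theorem (4.4) gives $\gamma_1=O(\Gamma)$. In this chapter we show that no choice of weights improves this order.

## 5.1 A Correlation Bound for Arbitrary Weights

We call a function of $(x,y)\in[-1,1]^m\times[-1,1]^m$ *simple* if it has the form $\sigma(a\cdot x+b\cdot y)$ or the form $f(x)g(y)$, with continuous $\sigma,f,g$. Constants and both types of units (2-2) are simple. A simple function remains simple when some pairs $(x_j,y_j)$ are fixed.

We write $\mathbb E$ for the expectation under which all coordinates are independent, with density $\cos^2(\pi s/2)$ on $[-1,1]$. The next estimate involves only the supremum of a sum, not that of its terms. This is why no bound on the weights is needed.

*Theorem* (5.1): There are absolute constants $\kappa>0$ and $0<\beta<1$ such that every sum $R$ of $n\ge1$ simple functions satisfies

$$\big|\mathbb E\big[R\,e^{-i\kappa x\cdot y}\big]\big|\le\sqrt{n(m+1)}\ \beta^m\,\|R\|_\infty.\tag{5-1}$$

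Proof:

1) *Matrices of small rank.* Let $\tau(s)=\tan(\pi s/2)$. Direct calculation and integration by parts give

$$\mathbb E\tau=0,\qquad\mathbb E\tau^2=1,\qquad\mathbb E[f\tau]=\tfrac1\pi\mathbb Ef'\quad\text{for smooth }f.\tag{5-2}$$

For $I\subset\{1,\dots,m\}$, put $\tau_I(x)=\prod_{j\in I}\tau(x_j)$. For $0\le r\le m$, let $M_r$ be the matrix with entries

$$\mathbb E[R\,\tau_I(x)\tau_{I'}(y)],\qquad|I|=|I'|=r.$$

A product $f(x)g(y)$ contributes a matrix of rank at most one. By (5-2), a smooth ridge function contributes the entries

$$\pi^{-2r}\Big(\prod_{j\in I}a_j\Big)\Big(\prod_{j\in I'}b_j\Big)\,\mathbb E\,\sigma^{(2r)}(a\cdot x+b\cdot y),$$

which also form a matrix of rank at most one. Uniform approximation extends this to continuous $\sigma$. Hence $\operatorname{rank}M_r\le n$, and $|\operatorname{tr}M_r|\le\sqrt n\,\|M_r\|_F$ for the Frobenius norm.

The functions $\tau_I(x)\tau_{I'}(y)$ are orthonormal, so $\sum_r\|M_r\|_F^2\le\|R\|_\infty^2$. Put $h_j=1-i\tau(x_j)\tau(y_j)$. The Cauchy–Schwarz inequality yields

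$$\Big|\mathbb E\Big[R\prod_{j=1}^mh_j\Big]\Big|=\Big|\sum_r(-i)^r\operatorname{tr}M_r\Big|\le\sqrt{n(m+1)}\,\|R\|_\infty.\tag{5-3}$$

2) *One pair of variables.* The function $\kappa\mapsto\operatorname{Re}\mathbb E[h_je^{i\kappa x_jy_j}]$ has value $1$ and derivative $\pi^{-2}$ at zero, by (5-2). Fix $\kappa>0$ at which its value is $1+2\theta$ with $\theta>0$. Put $f_j=e^{-i\kappa x_jy_j}-\theta h_j$. Since $\mathbb E|h_j|^2=2$, we have

$$\mathbb E|f_j|^2=1-2\theta(1+2\theta)+2\theta^2=1-2\theta-2\theta^2.$$

It follows that $\mathbb E|f_j|\le1-\theta-\theta^2$. Thus $\theta+\mathbb E|f_j|\le\beta:=1-\theta^2$.

3) *All pairs.* Expand

$$e^{-i\kappa x\cdot y}=\sum_{S\subset\{1,\dots,m\}}\theta^{|S|}\prod_{j\in S}h_j\prod_{j\notin S}f_j.$$

In each term, fix the pairs outside $S$ and apply (5-3) to the remaining $|S|\le m$ pairs. Then integrate over the fixed pairs and sum over $S$. The result is at most $\sqrt{n(m+1)}\,\|R\|_\infty(\theta+\mathbb E|f_1|)^m$. ❑

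## 5.2 A Difficult Differential Equation

We use a logistic equation whose solution depends sensitively on the scalar product $x\cdot y$. The state is $(x,y,s,v)\in\mathbb R^{2m+2}$. With

$$q=\frac{x\cdot y}{4m},\qquad w=\frac34s+q,\qquad\lambda=\frac\pi\rho-\frac1T,$$

the equations and the initial values are

$$x'=y'=0,\quad s'=0,\quad v'=\lambda(v+w^2)(1-v-w^2),\qquad X=[-1,1]^{2m+1}\times\{0\}.\tag{5-4}$$

*Theorem* (5.2): There are absolute constants $c,C>0$ with the following property. Suppose that

$$d\ge8,\qquad B\ge6\pi/\rho,\qquad T\ge2\rho,\qquad M\ge4T/\rho.\tag{5-5}$$

For every sufficiently small $\varepsilon$, the class $\mathcal P$ contains a system of dimension $N\le C\Gamma\log(1/\varepsilon)$ for which every network with one hidden layer and error at most $\varepsilon$ has at least $\varepsilon^{2-c\Gamma}$ units. Consequently,

$$c\,\Gamma-2\ \le\ \gamma_1\ \le\ 2+4\Gamma\log\big(2^d(2+dB\rho)\big).\tag{5-6}$$

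Proof:

1) *System (5-4) belongs to the class.* Since $\|w\|_1=1$, the last equation has degree eight and coefficient sum at most $6\lambda\le B$. Its solution is

$$v(t)=\frac{w^2}{w^2+(1-w^2)e^{-\lambda t}}-w^2.$$

For $|\operatorname{Im}t|<\rho$, the two terms in the denominator lie on rays that enclose an angle of at most $\lambda\rho=\pi-\rho/T$. The modulus of their sum is thus at least $\cos(\lambda\rho/2)$ times the sum of their moduli. Hence $v$ is holomorphic in this strip, and

$$|v|\le1+\frac1{\sin(\rho/(2T))}\le1+\frac{\pi T}\rho\le M.$$

2) *The time-$T$ map.* Put $\delta=(e^{\lambda T}-1)^{-1/2}$ and $g(\xi)=\delta^2/(\delta^2+\xi^2)$. We have $\delta^{-2}=\Gamma^2/e-1$ and $\Gamma\ge e^\pi$. Therefore

$$\Gamma/2\le1/\delta\le\Gamma,\qquad\delta\le1/4.$$

The formula for $v$ gives

$$g(w)=1-\frac{v(T)+w^2}{1+\delta^2}.$$

Suppose that a network with $n$ units has error at most $\varepsilon\le1/2$. By theorem (4.2), $16(m+1)^2$ further units approximate $w^2$ within $\varepsilon$. We obtain a function $R$ with $|R-g(w)|\le2\varepsilon$ and $|R|\le2$ on $X$. For each fixed $s$, it is a sum of at most

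$$n'=n+16(m+1)^2+1$$

simple functions.

Define $F(\xi)=\mathbb E[g(\xi+q)e^{-i\kappa x\cdot y}]$. Theorem (5.1), applied with $s=4\xi/3$, gives

$$|F(\xi)|\le\eta:=2\varepsilon+2\sqrt{n'(m+1)}\,\beta^m\qquad\text{for }-\tfrac34\le\xi\le\tfrac34.\tag{5-7}$$

3) *$F$ is small on the whole real axis.* Assume for the moment that $\eta\le1$. Since $|q|\le1/4$ and $\delta\le1/4$, every complex $\xi$ with $|\xi|>5/8$ satisfies

$$|\delta^2+(\xi+q)^2|\ge\tfrac59|\xi+q|^2\ge\tfrac15|\xi|^2.$$

Thus $\xi^2F(\xi)$ is holomorphic and bounded by one on $\Omega=\{|\xi|>5/8\}\cup\{\infty\}$. On the segment $\Sigma=[2/3,3/4]$, it is bounded by $\eta$.

By the two-constants theorem (see [Rans95]), $|\xi^2F(\xi)|\le\eta^{\mu(\xi)}$, where $\mu$ is the harmonic measure of $\Sigma$ in $\Omega\setminus\Sigma$. When extended by one on $\Sigma$, the function $\mu$ is continuous and positive on $\Omega$. Its minimum on the compact set $\{|\xi|\ge3/4\}\cup\{\infty\}$ is an absolute constant $\alpha\in(0,1]$. Together with (5-7), this gives

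$$\int_{\mathbb R}|F(\xi)|\,d\xi\le\tfrac32\eta+\tfrac83\eta^\alpha\le5\eta^\alpha.$$

4) *The Fourier transform of $F$ is not small.* Put $\omega=4\kappa m$, so that $\omega q=\kappa x\cdot y$. By Fubini's theorem,

$$\int_{\mathbb R}F(\xi)e^{-i\omega\xi}d\xi=\mathbb E\int_{\mathbb R}g(\xi+q)e^{-i\omega(\xi+q)}d\xi=\pi\delta e^{-\delta\omega}.$$

Comparison with step 3 yields

$$\eta\ge(\delta/2)^{1/\alpha}e^{-4\kappa\delta m/\alpha}.\tag{5-8}$$

This inequality also holds if $\eta>1$.

5) *Choice of the dimension.* Take $m=\lfloor\alpha L/(8\kappa\delta)\rfloor$, where $L=\log(1/\varepsilon)$. For small $\varepsilon$, we have $m\ge1$ and $N=2m+2\le C\Gamma L$. Moreover, (5-8) gives $\eta\ge(\delta/2)^{1/\alpha}\sqrt\varepsilon\ge4\varepsilon$. The definition of $\eta$ then implies $\sqrt{n'(m+1)}\,\beta^m\ge\eta/4$. With $c=\alpha\log(1/\beta)/(8\kappa)$ and $1/\delta\ge\Gamma/2$, we obtain

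$$n'(m+1)\ge\frac{\beta^2}{16}(\delta/2)^{2/\alpha}\,\varepsilon^{1-c\Gamma}.$$

The number $m$ grows only logarithmically in $1/\varepsilon$. If $c\Gamma>2$, it follows that $n\ge\varepsilon^{2-c\Gamma}$ for all sufficiently small $\varepsilon$. If $c\Gamma\le2$, this bound follows from $n\ge1$.

For these systems, any fixed power of $N$ is at most a constant times a power of $L$. This proves the left inequality in (5-6). The right inequality follows from theorem (4.4). ❑

# 6. CONCLUSIONS

Standard tanh and Gaussian networks approximate polynomial differential equations on any compact interval of existence, without a polynomial preprocessing layer. Under the coefficient and radius conditions, their size is polynomial in the dimension and in the inverse error, already with one hidden layer.

Under (5-5), for fixed $d$, $B$ and $\rho$ and large $T$, the best accuracy exponents are

$$\gamma_1=\Theta\big(e^{\pi T/(2\rho)}\big),\qquad\gamma_2=\gamma_3=\dots=0.$$

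The lower bound uses only that the units are simple functions. It therefore also holds for ridge units with any continuous transfer functions. It does not cover the general Modified Logistic Units of [Cozz95], which contain an inner layer of exponentials.

Our estimates count units. We have not bounded the magnitude or the precision of the weights, and the constants grow quickly with $T/\rho$. We also do not know whether the bound (4-12) is optimal for $D\ge2$, or whether the lower bound in (5-6) already holds for quadratic systems.
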